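# Worst-case rates for identified latent-effect laws with a rank-deficient reference proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-proxy causal model with $k$ latent classes, the law of class-average treatment effects is estimable at the root-$n$ rate in $W_1$ when both proxies have full rank. We determine how much of this survives when the reference proxy loses rank but the model remains identified. All variables are finitely valued, $k$ is known, and the target proxy has full rank. We impose a rigidity condition that allows effect collisions. For positive models with distinct class outcome laws, it is equivalent to identification of the parameters.

Write the local minimax rate as $n^{-1/(2m)}$. For a binary outcome and armwise rank deficiencies $r_0,r_1\ge1$ with $r_0+r_1<k$, the worst exponent $m$ lies between $1+r_0r_1$ and $1+2r_0r_1$. It equals $1+r_0r_1$ when the class outcome laws are also isolated among complex solutions of the moment equations. The rate is root-$n$ if either arm has full rank. For a fixed number $q$ of outcome values, the worst exponent has order $k^{2q-2}$. Over all finite outcome sets it is $\exp(k^{1/2+o(1)})$. The lower bounds are attained by randomized trials with equal class masses, positive probabilities and distinct effects.

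## 1 Introduction

Proxy methods recover causal quantities from noisy measurements of a latent confounder [Miao et al., 2018]. With finitely many latent classes, two proxies can identify the whole distribution of class-average effects [Mazaheri et al., 2025, Virk et al., 2026]. This distribution is the quotient law

$$\nu_P=\sum_{u=1}^k p_u\delta_{\tau_u},\qquad p_u=P(U=u),\quad \tau_u=E[Y(1)-Y(0)\mid U=u].$$

CausalSmith [2026] proves that $\nu_P$ is a Lipschitz function of observable moments, even where effects collide. The resulting root-$n$ rate contrasts with the rate $n^{-1/(4k-2)}$ for ordinary mixtures [Heinrich and Kahn, 2018]. The proof needs rank margins for the target proxy $X$, and for the reference proxy $Z$ in each arm.

The rank conditions on $Z$ are not necessary for identification. The two arms share the same classes and the same target-proxy channel, so together they can determine a model that neither determines alone. We ask whether the root-$n$ theorem extends to such models and, if it does not, how badly it can fail.

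We give matching upper and lower bounds for the rigid models of Definition 3. These have finitely valued variables and a full-rank target proxy.

- **Binary outcomes.** Let $r_t$ be the rank deficiency of $Z$ in arm $t$. Local root-$n$ estimation persists if $r_0r_1=0$. Otherwise, for $r_0+r_1<k$, the worst exponent is $1+r_0r_1$ up to a factor of two, and exactly so under an algebraic isolation condition. For every $k\ge10$, this gives identified models with distinct effects whose rate is slower than $n^{-1/(4k-2)}$.
- **Outcomes with $q$ values.** For fixed $q$, the worst exponent has order $k^{2q-2}$.
- **Arbitrary finite outcome sets.** For large $k$, the worst exponent lies between $e^{c\sqrt k}$ and $e^{C\sqrt k\log k}$.

Section 2 compares earlier work and Section 3 fixes the model. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 lists what remains open. The appendices contain the proofs.

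## 2 Related work

The closest results are those of Virk et al. [2026] and CausalSmith [2026]. Both invert a proxy moment matrix in each arm, which reduces the problem to the spectrum of one operator. That inversion is unavailable here. Saha et al. [2026] use three proxies and assume linear independence for each.

| result | conditions | rate |
|---|---|---|
| Heinrich and Kahn [2018] | ordinary strongly identifiable mixture | worst local rate $n^{-1/(4k-2)}$ |
| Virk et al. [2026] | both proxies of full rank, separated effects | root-$n$ |
| CausalSmith [2026] | rank and positivity margins, collisions allowed | root-$n$, uniformly |
| Corollary 1 | full-rank target proxy, rigidity, $q$ fixed | worst local rate $n^{-1/\Theta(k^{2q-2})}$ |
| Corollary 1 | the same, any finite $q$ | worst local rate $n^{-\exp(-k^{1/2+o(1)})}$ |

Algebraically, the two arms form a coupled tensor decomposition with a common full-rank factor. Uniqueness in this setting is characterized by Jiang and Sidiropoulos [2004] for one tensor and by Sørensen and De Lathauwer [2015] for several. Our joint completeness condition is a version of their criterion that allows collisions. Bhaskara et al. [2014] prove stability under Kruskal's stronger condition, and Breiding and Vannieuwenhoven [2018] describe when the condition number of a decomposition is infinite. Our question is the order of the singularity when uniqueness holds and Lipschitz stability fails.

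It is classical that singular information produces rates $n^{-1/(2m)}$ [Rotnitzky et al., 2000], and that polynomial systems govern such exponents in weakly identifiable mixtures [Ho and Nguyen, 2016]. We know of no earlier bounds on how large $m$ can be in the proxy model.

Several tools are borrowed. The pencil in Definition 2 is a rectangular multiparameter eigenvalue problem [Hochstenbach et al., 2024]. The chain $\lambda_{j+1}=\lambda_j^D$ in Theorem 5 is the standard extremal example for Łojasiewicz inequalities [see Kollár, 1999]; the work here is to realize it in an identified causal model with few classes. Lemma 3 uses the familiar polar-curve argument [see Gwoździewicz, 1999]. The dimension count in Theorem 3 is in the spirit of Freiman's lemma on small sumsets.

## 3 Setup and assumptions

We observe $n$ independent copies of $(T,X,Z,Y)$, with $T\in\{0,1\}$. The proxies take finitely many values, and $Y$ takes $q\ge2$ distinct real values $o_0,\dots,o_{q-1}$. The latent class $U$ lies in $\{1,\dots,k\}$, with $k\ge2$. We keep the structural restrictions of CausalSmith [2026]:

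$$Z\perp(X,Y)\mid(T,U),\qquad X\perp(Y,T)\mid U,\qquad Y=Y(T),\qquad Y(t)\perp T\mid U.$$

We write $|\cdot|$ for the Euclidean norm and $\sigma(M)=\min_{|h|=1}|Mh|$. Unless called absolute, constants may depend on the model $P$ under discussion.

**Definition 1 (Models and profiles).** Put $N=2(q-1)$. Index coordinates of $\mathbb R^N$ by $j=(t,l)$, with $t\in\{0,1\}$ and $1\le l<q$, and write $t(j)$ for the arm of $j$. A model $P$ consists of the arrays

$$G_t(z,u)=P(Z=z,T=t,U=u),\qquad B(x,u)=P(X=x\mid U=u),$$
$$\theta_{u,(t,l)}=P(Y(t)=o_l\mid U=u).$$

The vector $\theta_u\in\mathbb R^N$ is the *profile* of class $u$. The *deficiency* of arm $t$ is $r_t=k-\operatorname{rank}G_t$. A model is *positive* if all entries of $G_0,G_1,B$ and all class outcome probabilities are positive. The compact set of all models on the given value sets is $\mathcal L_k$.

Every choice of such arrays is realized by drawing $X$, $Y(0)$, $Y(1)$ and $(Z,T)$ independently given $U$. With indicator coding and a constant coordinate, the anchor and envelope assumptions of CausalSmith [2026] hold as well.

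Let $\Theta_j=\operatorname{diag}(\theta_{1j},\dots,\theta_{kj})$. The observed law $P_O$ is linearly equivalent to the tables $G_tB^\top$ and $G_{t(j)}\Theta_jB^\top$. The effects are $\tau_u=\omega\cdot\theta_u$, where $\omega_{(1,l)}=-\omega_{(0,l)}=o_l-o_0$.

**Definition 2 (Outcome pencil).** For $\lambda\in\mathbb R^N$, let $\mathcal T(\lambda)$ be the vertical stack of the blocks

$$\mathcal T_j(\lambda)=G_{t(j)}(\Theta_j-\lambda_jI).$$

The model is *jointly complete* if $\ker\mathcal T(\lambda)=\operatorname{span}\{e_u:\theta_u=\lambda\}$ for every $\lambda\in\mathbb R^N$.

The matrix $\mathcal T(\lambda)B^\top$ is observable. For $Y\in\{0,1\}$ it stacks, up to scaling and coding, the two moment pencils $N_t-\lambda_tM_t$ of CausalSmith [2026].

**Definition 3 (Rigidity).** A model $P$ is *rigid* if:

- **(Target rank.)** $\operatorname{rank}B=k$.
- **(Identified profiles.)** Every $Q\in\mathcal L_k$ with $Q_O=P_O$ has all its profiles among those of $P$.
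- **(Isolation.)** For each profile $\theta$, we have $\ker\mathcal T(\theta)=\operatorname{span}\{e_u:\theta_u=\theta\}$, and $\mathcal T(\lambda)$ is injective for all real $\lambda\ne\theta$ near $\theta$.

It is *isolated over $\mathbb C$* if the injectivity also holds for complex $\lambda\neq\theta$ near $\theta$.

**Proposition 1 (Rigidity and identification).** *Suppose $\operatorname{rank}B=k$.*

1. *Every jointly complete model is rigid. This includes every model with $r_0=r_1=0$, whatever its collisions.*
2. *A positive model with distinct profiles is rigid if and only if $P_O$ determines it in $\mathcal L_k$ up to relabelling of classes.*

**Definition 4 (Index and local risk).** Let $P$ be rigid and let $\theta$ be a profile. The function $s\mapsto\min_{|\lambda-\theta|=s}\sigma(\mathcal T(\lambda))$ is semialgebraic, positive for small $s>0$, and $O(s)$. It is therefore of exact order $s^{\kappa_\theta}$ for a rational $\kappa_\theta\ge1$. The *index* of $P$ is $\kappa(P)=\max_\theta\kappa_\theta$. The *local minimax risk* is

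$$\mathfrak R_n(P)=\inf_{\widehat\nu}\ \sup\Big\{E_QW_1(\widehat\nu,\nu_Q):\ Q\in\mathcal L_k,\ \|Q_O-P_O\|_1\le n^{-1/2}\Big\}.$$

## 4 Main results: local stability and bounds on the index

The index controls the stability of the quotient law. None of the results in this section requires distinct effects.

**Theorem 1 (Local modulus).** *If $P$ is rigid, then*

$$W_1(\nu_P,\nu_Q)\le C\|Q_O-P_O\|_1^{1/\kappa(P)}\qquad\text{for all }Q\in\mathcal L_k.$$

*Consequently $\mathfrak R_n(P)\le Cn^{-1/(2\kappa(P))}$. This bound is achieved by the minimum-distance estimator over $\mathcal L_k$, which uses no knowledge of $P$.*

For binary outcomes, the index is bounded in terms of the two deficiencies alone.

**Theorem 2 (Product bound).** *Let $P$ be rigid, with $q=2$.*

- ***(General case.)*** *We have $r_0+r_1\le k$ and $\kappa(P)\le1+2r_0r_1$.*
- ***(Isolated case.)*** *If $P$ is isolated over $\mathbb C$, then $r_0+r_1\le k-1$ and $\kappa(P)\le1+r_0r_1$.*

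In particular, full rank in either arm gives a local Lipschitz modulus at every rigid binary model.

For richer outcomes, a general Łojasiewicz inequality gives a bound exponential in $N$. The product structure of the model caps this growth at about $\sqrt k$ effective variables.

**Theorem 3 (General outcomes).** *Let $P$ be rigid.*

- ***(Fixed outcome set.)*** *We have $\kappa(P)\le(2k)^{2q-2}$.*
- ***(Any finite outcome set.)*** *We have $\kappa(P)\le k^{C_0\sqrt k}$ for an absolute constant $C_0$.*

## 5 Lower bounds and sharp rates

**Definition 5 (Witness).** A *witness of order $m$* is a positive, jointly complete model such that:

- $B$ is invertible;
- the class masses are equal and the effects are distinct;
- $T$ is a fair coin independent of $U$;
- $\mathfrak R_n(P)\ge cn^{-1/(2m)}$ for some $c>0$ and all large $n$.

By Proposition 1, all parameters of a witness are identified. Its average treatment effect is estimable at the root-$n$ rate by a difference of means. In both theorems below, $B$ may be any positive invertible channel, including one arbitrarily close to the identity.

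**Theorem 4 (Binary witnesses).** *Let $q=2$, $r_0,r_1\ge1$ and $k\ge r_0+r_1+1$. There is a witness of order $1+r_0r_1$ that has deficiencies $(r_0,r_1)$ and is isolated over $\mathbb C$. For this model,*

$$\mathfrak R_n(P)\asymp n^{-1/(2+2r_0r_1)}.$$

The smallest case has three equally likely classes and a binary reference proxy. The following choice has local minimax rate $n^{-1/4}$.

| | $u=1$ | $u=2$ | $u=3$ |
|---|---|---|---|
| $P(Y(0)=1\mid U=u)$ | 0.5 | 0.6 | 0.3 |
| $P(Y(1)=1\mid U=u)$ | 0.5 | 0.3 | 0.8 |
| $P(Z=1\mid U=u,T=0)$ | 0.2 | 0.8 | 0.5 |
| $P(Z=1\mid U=u,T=1)$ | 0.2 | 0.8 | 0.6 |

**Theorem 5 (Chain witnesses).** *Let $q\ge2$ and $N=2(q-1)$. Let $D\ge3$ be odd and $k\ge6N^2D$. There is a witness of order $D^N$ in which $T$ is independent of $(U,X,Z)$. The lower bound persists when the supremum in $\mathfrak R_n$ is restricted to models whose parameters are identified.*

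The last clause shows that the slow rate does not depend on nearby failures of identification.

Let $m^*(k,q)$ be the infimum of all $m>0$ such that $\mathfrak R_n(P)=O(n^{-1/(2m)})$ for every rigid $k$-class model with $q$ outcome values. The value sets of the proxies are unrestricted.

**Corollary 1 (Worst exponents).**

1. *For $k\ge3$,*
$$1+\lfloor(k-1)^2/4\rfloor\le m^*(k,2)\le1+k^2/2.$$
*Among models isolated over $\mathbb C$, the worst exponent equals the left side.*
2. *For $N=2(q-1)$ and $k\ge18N^2$,*
$$\big(k/(12N^2)\big)^N\le m^*(k,q)\le(2k)^N.$$
3. *For $k\ge72$,*
$$9^{\lfloor\sqrt{k/72}\rfloor}\le\sup_q m^*(k,q)\le k^{C_0\sqrt k}.$$

## 6 Discussion and open questions

Passing to the quotient law removes the singularity caused by two classes sharing an effect. The singularity found here has a different source. When both arms are deficient, the pencil can have eigenvalues that belong to no class. In Theorem 4, $r_0r_1$ of them merge with the profile of one class. The model is then identified, but that profile can move by $s$ while the observed law moves by only $s^{1+r_0r_1}$.

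Our statements are local, and their constants depend on $P$. The witnesses are specially tuned, and we make no claim that their rates are typical.

Two gaps remain. We do not know whether a rigid binary model that is not isolated over $\mathbb C$ can have index above $1+r_0r_1$. We also do not know whether the factor $\log k$ is needed in the bound $\exp(C_0\sqrt k\log k)$.

# Appendices

## A Auxiliary results

We use Kronecker's canonical form for matrix pencils [Gantmacher, 1959, Chapter XII] and the following facts.

**(F1)** If a real polynomial $F$ of degree at most $d$ in $N$ variables has an isolated real zero at $0$, then $|F(\lambda)|\ge c|\lambda|^{(d-1)^N+1}$ near $0$ [Gwoździewicz, 1999].

**(F2)** Suppose a subset of $\mathbb R^{\ell+2}$ is described by sign conditions on polynomials of degree at most $d\ge2$. Then its projection to $\mathbb R^2$ is described by sign conditions on finitely many polynomials of degree at most $d^{C\ell}$, with $C$ absolute [Basu et al., 2006, Theorem 14.16].

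**(F3)** A semialgebraic family of nonempty sets has a semialgebraic selection. As $s\downarrow0$, a semialgebraic function is eventually zero or is asymptotic to $cs^\gamma$, with $c\neq0$ and $\gamma$ rational [van den Dries, 1998; Basu et al., 2006].

Primes denote the arrays of a second model $Q$. Let $\mathcal G$ stack $G_0$, $G_1$ and all the matrices $G_{t(j)}\Theta_j$.

**Lemma 1 (Change of basis).** *Suppose $\operatorname{rank}B=k$ and some $\mathcal T(\lambda)$ is injective. If $\varepsilon=\|Q_O-P_O\|_1$ is small enough, there is a $k\times k$ matrix $H$ with $\|H\|,\|H^{-1}\|\le C$ and*

$$\mathcal GH=\mathcal G'+O(\varepsilon),\quad \mathcal T(\theta'_v)He_v=O(\varepsilon),\quad p^\top H=p'^\top+O(\varepsilon),\quad H\mathbf 1=\mathbf 1+O(\varepsilon).$$

*Proof.* A vector killed by $\mathcal G$ is killed by every $\mathcal T(\lambda)$, so $\mathcal G$ is injective. Thus $\mathcal GB^\top$ has rank $k$, and it equals $\mathcal G'B'^\top+O(\varepsilon)$. All factors are bounded, so $\sigma(\mathcal G')$ and $\sigma(B')$ are bounded below.

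Multiply on the right by $B'(B'^\top B')^{-1}$ and put $H=B^\top B'(B'^\top B')^{-1}$. This gives the first relation, and with it the bound on $H^{-1}$. The second relation follows by comparing the blocks of column $v$. The third follows from $p^\top=\mathbf 1^\top(G_0+G_1)$.

Finally, $B^\top\mathbf 1=B'^\top\mathbf 1=\mathbf 1$ gives $\mathcal G\mathbf 1=\mathcal G'\mathbf 1+O(\varepsilon)=\mathcal GH\mathbf 1+O(\varepsilon)$. Injectivity of $\mathcal G$ gives the fourth relation. ∎

**Lemma 2 (Moving one class).** *Let $P$ be positive, and let $(\lambda,h)$ be close to $(\theta_1,e_1)$, with $h_1=1$. Let $H$ have columns $h,(1-h_2)e_2,\dots,(1-h_k)e_k$. Then*

$$G'_t=G_tH,\qquad B'^\top=H^{-1}B^\top,\qquad \theta'_1=\lambda,\qquad\theta'_u=\theta_u\ \ (u\ge2)$$

*define a positive model $Q$ with $\|Q_O-P_O\|_1\le C|\mathcal T(\lambda)h|$. Its pencil satisfies*

$$\mathcal T'(\lambda')H^{-1}=\mathcal T(\lambda')-\mathcal T(\lambda)h\,e_1^\top\qquad\text{for all }\lambda'.\tag{1}$$

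*Proof.* The matrix $H$ is close to $I$ and $H\mathbf 1=\mathbf 1$. So the new arrays are positive and correctly normalized. Clearly $G_t'B'^\top=G_tB^\top$.

Only the first column of $\Theta_jH-H\Theta_j'$ can be nonzero, and it equals $(\Theta_j-\lambda_j)h$. Since $e_1^\top H^{-1}=e_1^\top$,

$$G_{t(j)}\Theta_j-G'_{t(j)}\Theta'_jH^{-1}=\mathcal T_j(\lambda)h\,e_1^\top .$$

This gives (1). Multiplying by $B^\top$ gives the bound on the observed laws. ∎

**Lemma 3 (Planar inequality).** *Let $f_1,\dots,f_d\in\mathbb R[x,y]$ have degree at most $a$ in $x$ and at most $b$ in $y$. Suppose they have no common real zero in a punctured neighborhood of $0$. Then $\max_i|f_i|\ge c|(x,y)|^{2ab}$ near $0$.*

*Proof.*

1. Let $f,g$ be coprime, with these degree bounds. Their ideal contains a nonzero polynomial in $x$ of degree at most $2ab$. If both involve $y$, take the resultant. If exactly one does, take the other. If neither does, take $1$. Hence $|f|+|g|\ge c|x|^{2ab}$ for small $x$ and bounded $y$. The same holds with $x$ and $y$ exchanged.

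2. Let $f$ be irreducible, of bidegree $(a',b')$, with an isolated real zero at $0$. It involves both variables, so it is coprime to $\partial_yf$. Fix a small $\delta>0$. For small $x\ne0$ we have $|f(x,0)|<|f(x,\pm\delta)|$. So the minimum of $|f(x,\cdot)|$ on $[-\delta,\delta]$ is interior, and $\partial_yf=0$ there. Step 1 gives $|f|\ge c|x|^{2a'b'}$, and by symmetry $|f|\ge c|(x,y)|^{2a'b'}$. This bound is trivial if $f(0)\neq0$.

3. Let $F$, of bidegree $(a_0,b_0)$, be the greatest common divisor of the $f_i$. Apply step 2 to its irreducible factors. Apply step 1 to a nonzero quotient $f_i/F$ and a generic linear combination of the quotients, which are coprime. The total exponent is at most $2a_0b_0+2(a-a_0)(b-b_0)\le2ab$. ∎

The last lemma reduces both lower bounds to linear algebra. Given points $\xi_1=0,\xi_2,\dots,\xi_k\in\mathbb R^N$ and subspaces $K_0,K_1\subset\mathbb R^k$, put $\Xi_j=\operatorname{diag}(\xi_{1j},\dots,\xi_{kj})$ and

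$$\operatorname{res}(\lambda,h)=\sum_j\operatorname{dist}\big((\Xi_j-\lambda_j)h,\ K_{t(j)}\big).$$

**Lemma 4 (From subspaces to a witness).** *Suppose the numbers $\omega\cdot\xi_u$ are distinct, and:*

- ***(Normalization.)*** *Some $w\perp K_0+K_1$ has no zero entry.*
- ***(Completeness.)*** *If $\operatorname{res}(\lambda,h)=0$, then $h_u=0$ whenever $\xi_u\ne\lambda$.*
- ***(Flat arc.)*** *There are $(\lambda(s),h(s))\to(0,e_1)$ as $s\downarrow0$, with $h_1(s)=1$, $|\omega\cdot\lambda(s)|\ge cs$ and $\operatorname{res}(\lambda(s),h(s))=O(s^m)$.*

*Then for every $k'\ge k$ there is a $k'$-class witness of order $m$ with $r_t=\dim K_t$.*

*Proof.*

1. To increase $k$, append generic points $\xi_u$, extend $K_t$ and $h(s)$ by zeros, and extend $w$ by ones. All hypotheses persist, so take $k'=k$. Applying $\operatorname{diag}(w)/w_1$ to $K_t$ and $h(s)$, we may also assume $w=\mathbf 1$.

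2. Put $d=k-\min_t\dim K_t$. Choose $v_{t,1},\dots,v_{t,d}$ that sum to zero and, together with $\mathbf 1$, span $K_t^\perp$. For small $\delta>0$, the rows $\mathbf 1/d+\delta v_{t,z}$ form a positive channel $A_t$ with kernel $K_t$. If $K_0=K_1$, take $A_0=A_1$.

3. Set $G_t=A_t/(2k)$ and $\theta_u=\mathbf 1/q+\delta\xi_u$. Take any positive invertible channel $B$. This model $P$ is positive, randomized and jointly complete. It has equal masses and distinct effects.

4. Apply Lemma 2 to $(\mathbf 1/q+\delta\lambda(s),h(s))$ to obtain $P_s$. Then $\|(P_s)_O-P_O\|_1=O(s^m)$. As $P_O$ is positive, the chi-square divergence is $O(s^{2m})$. The first class of $P_s$ has mass near $1/k$, and its effect is at distance at least $c's$ from the support of $\nu_P$. Hence $W_1(\nu_{P_s},\nu_P)\ge c''s$.

5. Take $s=c_0n^{-1/(2m)}$ with $c_0$ small. Then $P_s$ lies in the neighborhood defining $\mathfrak R_n(P)$, and the two $n$-sample laws are within total variation $1/2$. Le Cam's two-point inequality gives $\mathfrak R_n(P)\ge c''s/4$. ∎

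## B Proofs of the main results

### Proof of Proposition 1

1. Joint completeness gives isolation at once. If $Q_O=P_O$, Lemma 1 shows that each $\mathcal T(\theta_v')$ has a nonzero kernel. So $\theta'_v$ is a profile of $P$. If $r_0=r_1=0$, both $G_t$ are injective and joint completeness is immediate.

2. Let $P$ be rigid with distinct profiles, and let $Q_O=P_O$. By Lemma 1 and rigidity, each column of $H$ is a multiple of a coordinate vector. Since $H$ is invertible and $H\mathbf 1=\mathbf 1$, it is a permutation matrix. Then $\mathcal G'=\mathcal GH$ and $B^\top=HB'^\top$, so $Q$ is a relabelling of $P$.

3. Conversely, let $P$ be positive and identified, with distinct profiles. Suppose isolation fails at $\theta_1$. If $\ker\mathcal T(\theta_1)$ is larger than $\mathbb Re_1$, it contains vectors $h\ne e_1$ with $h_1=1$ arbitrarily close to $e_1$. Otherwise there are $\lambda\to\theta_1$, $\lambda\neq\theta_1$, with kernel vectors $h\to e_1$ normalized by $h_1=1$. In either case Lemma 2 gives models $Q\ne P$ arbitrarily close to $P$ with $Q_O=P_O$. This is impossible, since $P$ has finitely many relabellings. ∎

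### Proof of Theorem 1

1. Write $\kappa=\kappa(P)$. As $W_1$ is bounded, we may assume that $\varepsilon=\|Q_O-P_O\|_1$ is small. Take $H$ from Lemma 1. By compactness of $\mathcal L_k$ and identification of the profiles, each $\theta'_v$ is close to some profile $\theta$ of $P$.

2. The vector $He_v$ has norm at least $c$, and $\mathcal T(\theta_v')He_v=O(\varepsilon)$. Definition 4 gives $|\theta'_v-\theta|\le C\varepsilon^{1/\kappa}$. Hence $\mathcal T(\theta)He_v=O(\varepsilon^{1/\kappa})$. The description of $\ker\mathcal T(\theta)$ now gives $|H_{uv}|\le C\varepsilon^{1/\kappa}$ whenever $\theta_u\ne\theta$. Thus, for all $u$ and $v$,
$$|H_{uv}|\,|\theta_u-\theta'_v|\le C\varepsilon^{1/\kappa}.$$

3. Let $f$ be 1-Lipschitz with $f(0)=0$. The last two relations of Lemma 1 give
$$\int f\,d\nu_P-\int f\,d\nu_Q=\sum_{u,v}p_uH_{uv}\{f(\tau_u)-f(\tau'_v)\}+O(\varepsilon)=O(\varepsilon^{1/\kappa}).$$
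Kantorovich–Rubinstein duality yields the modulus.

4. Let $\widehat Q\in\mathcal L_k$ minimize the $\ell_1$ distance from its observed law to the empirical law $\widehat P_n$. Then $\|\widehat Q_O-P_O\|_1\le2\|\widehat P_n-P_O\|_1$. The right side has mean $O(n^{-1/2})$ uniformly over the neighborhood. Apply the modulus to $\widehat Q$ and to $Q$, then use the triangle inequality and Jensen's inequality. ∎

### Proof of Theorem 2

Translate the profile under study to $0$. Index the two coordinates by arm and write $\lambda=(x,y)$.

1. *Elimination.* Let the columns of $C_t$ be a basis of $\ker G_t$. Define the $k\times(r_0+r_1)$ matrix
$$S(x,y)=[\,S_0(y),\ S_1(x)\,]=[\,(\Theta_1-y)C_0,\ -(\Theta_0-x)C_1\,].$$
Let $|h|=1$ and $\varepsilon=|\mathcal T(\lambda)h|$. There is $v=(v_0,v_1)$ with
$$(\Theta_0-x)h=C_0v_0+O(\varepsilon),\qquad(\Theta_1-y)h=C_1v_1+O(\varepsilon).$$
Diagonal matrices commute, so $Sv=O(\varepsilon)$. For small $\lambda$ we have $|\theta_u-\lambda|\ge|\lambda|$ for every $u$, so $|\lambda|\le C(|v|+\varepsilon)$. This settles the case $r_0=r_1=0$. In general it shows that
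$$\sigma(S(\lambda))\ge c|\lambda|^{e}\ \text{ near }0\quad\Longrightarrow\quad\kappa_\theta\le1+e.\tag{2}$$

2. *Injectivity of $S$.* Let $\lambda$, real or complex, be such that $\mathcal T(\lambda)$ is injective. Then $\lambda$ is not a profile. Suppose $S(\lambda)v=0$. For each $u$, the pair $((C_0v_0)_u,(C_1v_1)_u)$ equals $h_u(\theta_u-\lambda)$ for a scalar $h_u$. The resulting $h$ satisfies $\mathcal T(\lambda)h=0$, so $h=0$ and $v=0$.

   Thus $S$ is injective on a punctured real neighborhood of $0$, which forces $r_0+r_1\le k$. Its maximal minors have degree at most $r_1$ in $x$ and at most $r_0$ in $y$. Each is bounded by $C\sigma(S)$. Lemma 3 and (2) give the general bound.

3. *The isolated case.* Now $S$ is injective on a punctured complex neighborhood of $0$. A polynomial on $\mathbb C^2$ has no isolated zero. So the greatest common divisor $F$ of the maximal minors satisfies $F(0)\ne0$. The matrix $S(0)$ has a zero row, so $S$ cannot be square, and $r_0+r_1\le k-1$. By the general bound we may assume $r_0,r_1\ge1$.

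4. *A left inverse of low degree.* Work over the field $\mathbb F=\mathbb R(x)$. Modulo the column space of $S_1$, the matrix $S_0(y)$ becomes a pencil in $y$ with $r_0$ columns and full column rank. Its maximal minors have greatest common divisor $F$ in $\mathbb F[y]$. Put $d=\deg_yF$ and consider its Kronecker form over $\overline{\mathbb F}$.

   The blocks $yI-J$ have total size $d$, and $F(yI-J)^{-1}$ is a polynomial of degree less than $d$. Any other block with $i\ge1$ columns has $i\le r_0-d$ and has a polynomial left inverse of degree less than $i$. Solvability of linear equations descends to $\mathbb F$. So there is a matrix $L$ over $\mathbb F[y]$, of degree less than $r_0$, with
$$LS_0=F\,I,\qquad LS_1=0.$$

5. *Clearing denominators.* These equations form a linear system for the coefficients of each row of $L$. The coefficient matrix is the same for every row, and the right sides are polynomials in $x$. Only the $r_0r_1$ equations from $LS_1=0$ have coefficients involving $x$, and these coefficients are affine in $x$.

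   Apply Cramer's rule to a maximal nonsingular submatrix. We obtain a solution $L$ and a nonzero $\Delta(x)$ of degree at most $r_0r_1$ such that $\Delta L$ is polynomial. Since $F(0)\neq0$,
$$|x|^{r_0r_1}|v_0|\le C|Sv|\quad\text{near }0.$$
The matrix $S_1(0)$ is injective, because $S(0,y)$ is injective for small $y\neq0$. So $|v|\le C(|v_0|+|Sv|)$, and $\sigma(S)\ge c|x|^{r_0r_1}$. Exchanging the arms gives $\sigma(S)\ge c|y|^{r_0r_1}$. Now apply (2). ∎

### Proof of Theorem 3

Translate the profile under study to $0$ and write $\kappa$ for its index. The polynomial $F(\lambda)=\det(\mathcal T(\lambda)^\top\mathcal T(\lambda))$ has degree at most $2k$ and an isolated real zero at $0$. Near $0$ it satisfies $F\le C\sigma(\mathcal T)^2$. By (F1), $2\kappa\le(2k-1)^N+1$, which proves the first claim.

For the second claim, assume $\kappa>2$ and put $a=\lceil\sqrt k\rceil$. We approximate a worst arc by a rational function of at most $4a$ parameters.

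1. *The worst arc.* By (F3) there are semialgebraic $\lambda(s),h(s)$ with
$$|\lambda(s)|=s,\qquad|h(s)|=1,\qquad\mathcal T(\lambda(s))h(s)=O(s^\kappa).$$
The limit $h^0$ of $h(s)$ lies in $\ker\mathcal T(0)$. We note that
$$G_tg\neq0\quad\text{for each arm $t$ and each nonzero }g\in\ker\mathcal T(0).\tag{3}$$
Otherwise $\mathcal T(\lambda)g=0$ for all $\lambda$ supported on arm $t$, contrary to isolation.

   Treat functions of $s$ as germs at $0^+$, and call a germ *negligible* if it is $O(s^{\kappa/2})$. By (F3), a semialgebraic germ that is not negligible is at least $cs^{\kappa/2}$ in absolute value.

   Let $\mathcal H$ be the real span of the coordinates of $h(s)$, so $\dim\mathcal H\le k$. Let $\mathcal V_t$ be the span of the coordinates of $G_th(s)$. The pencil equations imply
$$v\lambda_j\in\mathcal H+O(s^\kappa)\qquad\text{for all }v\in\mathcal V_{t(j)}.\tag{4}$$
Call arm $t$ *wide* if $\mathcal V_t$ has an $a$-dimensional subspace $V$ with no nonzero negligible element. Otherwise call it *narrow*.

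2. *A wide arm.* Choose a maximal set $J$ of indices of this arm with the following property: if $\sum_{j\in J}v_j\lambda_j=O(s^\kappa)$ with $v_j\in V$, then all $v_j=0$. By (4), $a|J|\le k$, so $|J|\le a$.

   For any other index $i$ of the arm, maximality gives a relation
$$v\lambda_i=\sum_{j\in J}v_j\lambda_j+O(s^\kappa),\qquad v,v_j\in V,\quad v\ne0.$$
Divide by $v$. Up to a negligible error, $\lambda_i$ is a quadratic form divided by a linear form in at most $2a$ parameters, namely a basis of $V$ and $(\lambda_j)_{j\in J}$.

   Fixing a nonzero $v\in V$ in (4) also shows that any $k+1$ coordinates $\lambda_j$ of the arm have a nontrivial negligible linear combination. So at most $k$ such ratios are needed; the other coordinates are constant combinations of them, up to negligible errors. We obtain rational functions $\tilde\lambda_j$ of the parameters, of degree $O(k)$ over a common denominator, with $\tilde\lambda_j-\lambda_j$ negligible.

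3. *A narrow arm.* The negligible elements have codimension less than $a$ in $\mathcal V_t$. So $G_th(s)=\eta_t(s)+O(s^{\kappa/2})$, where $\eta_t$ is a linear function of fewer than $a$ germs. We take these germs as parameters. By (3), the limit $\eta_t(0)=G_th^0$ is nonzero.

   If some arm is narrow, consider the following linear system in $g\in\mathbb R^k$, with $j$ ranging over arm $t$:
$$G_tg=\eta_t,\qquad(|\eta_t|^2I-\eta_t\eta_t^\top)G_t\Theta_jg=0\qquad(t\text{ narrow}),$$
$$G_t(\Theta_j-\tilde\lambda_j)g=0\qquad(t\text{ wide}).$$
The vector $h(s)$ solves it up to negligible errors.

   We claim that the limiting coefficient matrix is injective. Let $g$ lie in its kernel. On narrow arms, $G_tg=0$ and $G_t\Theta_jg=\dot\lambda_jG_th^0$ for some scalars $\dot\lambda_j$. On wide arms, $G_t\Theta_jg=0$, and we put $\dot\lambda_j=0$. Then
$$\mathcal T(\delta\dot\lambda)(h^0+\delta g)=0\qquad\text{for all real }\delta.$$
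Isolation gives $\dot\lambda=0$. So $g\in\ker\mathcal T(0)$, and (3) applied to a narrow arm gives $g=0$.

   The least-squares solution $\tilde h$ therefore differs negligibly from $h(s)$. By Cramer's rule for the $k\times k$ normal equations, it is a rational function of the parameters of degree $O(k^2)$. On narrow arms put $\tilde\lambda_j=\eta_t^\top G_t\Theta_j\tilde h/|\eta_t|^2$. This differs negligibly from $\lambda_j$.

4. *Projection to the plane.* We now have a rational map $\Phi$ from $\mathbb R^{4a}$ to $\mathbb R^N$ and an arc $\pi(s)$ in its domain, with
$$\Phi(\pi(s))=\lambda(s)+O(s^{\kappa/2}).$$
The common denominator and the numerators of $\Phi$ have degree at most an absolute multiple of $k^2$. The set
$$\Sigma=\{(|\Phi(\pi)|^2,\ F(\Phi(\pi))):\pi\in\operatorname{dom}\Phi\}$$
is the projection of a subset of $\mathbb R^{4a+2}$ described in degree $O(k^3)$. By (F2), $\Sigma$ is described by finitely many polynomials of degree at most $d=k^{C\sqrt k}$, with $C$ absolute.

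5. *Conclusion.* For small $\alpha>0$, let $\phi(\alpha)$ be the infimum of the fibre of $\Sigma$ over $\alpha$, when that fibre is nonempty. It is positive, because $F$ is positive on the compact sphere $|\lambda|^2=\alpha$. It is a boundary point of the fibre. So some nonzero describing polynomial $\psi$ vanishes at $(\alpha,\phi(\alpha))$.

   After dividing $\psi$ by a power of its second variable, we may assume $\psi(\cdot,0)\not\equiv0$. If $\phi(\alpha)\le1$, then
$$c\alpha^d\le|\psi(\alpha,0)|=|\psi(\alpha,0)-\psi(\alpha,\phi(\alpha))|\le C\phi(\alpha).$$
Along $\pi(s)$ we have $\alpha\asymp s^2$, because $\kappa>2$. We also have $F(\Phi(\pi(s)))\le C\sigma(\mathcal T(\Phi(\pi(s))))^2=O(s^\kappa)$. Hence $\kappa\le2d$. ∎

### Proof of Theorem 4

Put $a=r_1$, $b=r_0$ and $m=ab+1$. By Lemma 4 we may take $k=a+b+1$. Write $(x,y)$ for the control and treated coordinates. Let $\mathcal P_{i,j}$ be the space of polynomials of degree at most $i$ in $x$ and at most $j$ in $y$.

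1. *Construction.* For a polynomial $f$, put $\hat f(\zeta)=f(\zeta,-\zeta^a)$. This maps $\mathcal P_{a-1,b-1}$ bijectively onto the polynomials of degree less than $ab$. Hence the spaces
$$\mathcal W=\{f\in\mathcal P_{a,b}:\zeta^{ab}\text{ divides }\hat f\},\qquad \mathcal W_0=\mathcal W\cap\mathcal P_{a,b-1},\qquad \mathcal W_1=\mathcal W\cap\mathcal P_{a-1,b}$$
have dimensions $k$, $b$ and $a$, and $\mathcal W_0\cap \mathcal W_1=0$. Define $E:\mathcal W\to\mathbb R^k$ by
$$E(f)=\big([\zeta^{ab}]\hat f,\ f(\xi_2),\dots,f(\xi_k)\big).$$
The first coordinate is nonzero at $y^b\in \mathcal W_1$. Point evaluations span the dual of any finite-dimensional space of polynomials. So for generic $\xi_2,\dots,\xi_k\in\mathbb R^2$:

   - $E$ is bijective;
   - any $k-1$ of its coordinates are linearly independent on $\mathcal W_0+\mathcal W_1$;
   - the numbers $\omega\cdot\xi_u$ are distinct.

   Put $K_t=E(\mathcal W_t)$. By the second property, the normal vector of the hyperplane $K_0+K_1$ has no zero entry.

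2. *An auxiliary ring.* Let $R=\mathbb R[\zeta]/(\zeta^m)\times\mathbb R^{k-1}$, and define
$$\operatorname{ev}f=(\hat f,f(\xi_2),\dots,f(\xi_k)),\qquad\iota h=(h_1\zeta^{ab},h_2,\dots,h_k).$$
The map $\operatorname{ev}$ is a ring homomorphism. It equals $\iota E$ on $\mathcal W$. It is injective on $\mathcal P_{a,b}$, because a kernel element lies in $\mathcal W$ and is killed by $E$. Since $\xi_1=0$,
$$\iota(\Xi_0-\lambda_0)h=\operatorname{ev}(x-\lambda_0)\,\iota h,\qquad\iota(\Xi_1-\lambda_1)h=\operatorname{ev}(y-\lambda_1)\,\iota h.$$
All of this remains true after complexification.

3. *Completeness over $\mathbb C$.* Suppose $(\Xi_t-\lambda_t)h=E(f_t)$ with $f_t\in \mathcal W_t$, for $t=0,1$. The polynomial $(y-\lambda_1)f_0-(x-\lambda_0)f_1$ lies in $\mathcal P_{a,b}$ and is killed by $\operatorname{ev}$. So it is zero, and
$$f_0=(x-\lambda_0)g,\qquad f_1=(y-\lambda_1)g,\qquad g\in\mathcal P_{a-1,b-1}.$$
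The first component of the equation for $t=0$ reads
$$(\zeta-\lambda_0)(h_1\zeta^{ab}-\hat g)\equiv0\pmod{\zeta^{ab+1}}.$$
Whether or not $\lambda_0=0$, it follows that $\zeta^{ab}$ divides $\hat g$. Thus $g=0$ and $(\Xi_t-\lambda_t)h=0$ for both $t$. This proves completeness, and also isolation over $\mathbb C$.

4. *The flat arc.* Put $\lambda(s)=(s,-s^a)$, so that $|\omega\cdot\lambda(s)|=|o_1-o_0|(s+s^a)$. Let
$$\phi_s(\zeta)=\sum_{i=0}^{ab}s^i\zeta^{ab-i},\qquad\text{so that}\qquad(\zeta-s)\phi_s\equiv-s^m\pmod{\zeta^m}.$$
Choose $g_s\in\mathcal P_{a-1,b-1}$ with $\hat g_s=\phi_s-\zeta^{ab}$. Then $g_s=O(s)$. Set $h(s)=(1,-g_s(\xi_2),\dots,-g_s(\xi_k))$, so that
$$\iota h(s)=(\phi_s,0)-\operatorname{ev}g_s.$$
The first components of $\operatorname{ev}(x-s)$ and $\operatorname{ev}(y+s^a)$ are bounded multiples of $\zeta-s$. Therefore
$$\iota(\Xi_0-s)h(s)=-\operatorname{ev}[(x-s)g_s]+O(s^m),$$
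$$\iota(\Xi_1+s^a)h(s)=-\operatorname{ev}[(y+s^a)g_s]+O(s^m).$$
The first vector lies in $\operatorname{ev}\mathcal W$ and within $O(s^m)$ of $\operatorname{ev}\mathcal P_{a,b-1}$. So it is within $O(s^m)$ of the intersection of these two fixed subspaces, which is $\iota K_0$. Likewise, the second is within $O(s^m)$ of $\iota K_1$.

Lemma 4 gives the witness. Theorems 1 and 2 give the matching upper bound. ∎

The numerical example in Section 5 is the case $a=b=1$, with $\xi_2=(1,-2)$ and $\xi_3=(-2,3)$. There $E(x)=(1,1,-2)$ spans $K_0$, $E(y)=(-1,-2,3)$ spans $K_1$, $E(xy)=(0,-2,-6)$, and $w=\mathbf 1$.

### Proof of Theorem 5

Number the coordinates of $\mathbb R^N$ as $1,\dots,N$.

1. *A chain system.* Introduce the variables
$$g_*;\qquad g_{j,i}\ \ (1\le i<D);\qquad g_{j,i,l}\ \ (0\le i<D,\ l\ne j),$$
where $1\le j,l\le N$. Use the conventions
$$g_{j,0}=g_*,\qquad g_{j,D}=g_{j+1,1}\ \ (j<N),\qquad g_{N,D}=0,\qquad g_{j,i,j}=g_{j,i+1}.$$
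Consider the equations
$$g_{j,i,l}-\lambda_lg_{j,i}=0\qquad(1\le j,l\le N,\ \ 0\le i<D).\tag{5}$$
They force $g_{j,i}=\lambda_j^ig_*$. If $g_*=0$, all variables vanish. Otherwise $\lambda_{j+1}=\lambda_j^D$ and $\lambda_N^D=0$. Then $\lambda=0$, and all variables except $g_*$ vanish.

   Now take $\lambda_j(s)=s^{D^{j-1}}$ and $g_*=1$. Set $g_{j,i}=\lambda_j^i$ for $i<D$, and $g_{j,i,l}=\lambda_l\lambda_j^i$ for $l\neq j$. Every equation holds except the one indexed by $(N,D-1,N)$, whose residual is $-s^{D^N}$.

2. *Classes.* There are $N^2D-N$ variables other than $g_*$. Each such variable $v$ appears as the first term of (5) for at most two values of $l$. The variable $g_*$ never appears there. Choose a coordinate plane $\Pi_v\subset\mathbb R^N$ containing the corresponding axes.

   Assign class 1, with $\xi_1=0$, to $g_*$. Assign to each other variable $v$ a block $I_v$ of six classes, with generic points $\xi_u\in\Pi_v$. No conic contains the six points, and no three are collinear. Since $\omega$ has no zero entry, all the numbers $\omega\cdot\xi_u$ are distinct. Fewer than $6N^2D$ classes are used.

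3. *Rows.* Let $K_0=K_1$ be the common kernel of two families of row vectors.

   - The *forcing rows* are the vectors supported on one block $I_v$ and orthogonal to all affine functions of $\xi_u$ on that block.
   - For each pair $(j,i)$ with $0\le i<D$ there is a *main row* $f$. Its first entry is the coefficient of $g_*$ in $g_{j,i}$. On $I_v$ we require that $\sum_uf_u$ be the coefficient of $v$ in $g_{j,i}$, and that $\sum_uf_u\xi_{ul}$ be the coefficient of $v$ in $g_{j,i,l}$, for every $l$.

   For $l$ outside $\Pi_v$, both sides of the last requirement vanish. The remaining three equations are solvable because the points are not collinear.

   Suppose $h$ has $h_1=g_*$ and is constant on each block, with the value of the corresponding variable. Then the forcing rows kill $(\Xi_l-\lambda_l)h$, and the main rows send it to the left sides of (5). So step 1 supplies a flat arc of order $D^N$, with $\omega\cdot\lambda(s)=\omega_1s+o(s)$.

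   The indicator of a single point is not affine on its block. So every class in a block has a nonzero entry in some forcing row. Class 1 has a nonzero entry in a main row. A generic combination of the rows gives the normalizing vector $w$.

4. *Completeness.* Suppose $\operatorname{res}(\lambda,h)=0$. On each block, $(\xi_{ul}-\lambda_l)h_u$ agrees with an affine function $\ell_l$ on $\Pi_v$, for every $l$. Let $l,l'$ be the coordinates of $\Pi_v$. The identity
$$(\xi_{l'}-\lambda_{l'})\ell_l=(\xi_l-\lambda_l)\ell_{l'}$$
holds at six points that lie on no conic, so it holds on the whole plane. Hence, for some constant $g$,
$$\ell_l=g\,(\xi_l-\lambda_l),\qquad\ell_{l'}=g\,(\xi_{l'}-\lambda_{l'}).$$
Thus $h_u=g$ throughout the block, except possibly at one class whose point is the projection of $\lambda$ to $\Pi_v$.

   If that exception occurs, $h$ is not affine on the block. For a coordinate $l''$ outside the plane, $\lambda_{l''}h$ is affine on the block, so $\lambda_{l''}=0$. Hence $\lambda=\xi_u$ for the exceptional class $u$.

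   After subtracting a multiple of such an $e_u$, the vector $h$ is constant on blocks and solves (5). By step 1, either it is zero, or $\lambda=0$ and it is a multiple of $e_1$. This proves completeness. Lemma 4 gives a witness with $A_0=A_1$, so $T$ is independent of $(U,X,Z)$.

5. *The alternatives are identified.* Undo the coordinate changes of Lemma 4. By (1), the pencil of $P_s$, composed with $H^{-1}$, has the same forcing equations. It also has the same equations (5), except that the one indexed by $(N,D-1,N)$ becomes
$$\lambda_Ng_{N,D-1}=s^{D^N}g_*.$$
A nonzero solution of the modified system has $\lambda_{j+1}=\lambda_j^D$ and $\lambda_N^D=s^{D^N}$. Since $D$ is odd, the only real solution is $\lambda=\lambda(s)$, with a vector proportional to $h(s)=He_1$.

   The reduction in step 4 now shows that $P_s$ is jointly complete. For small $s$ it is positive with distinct profiles, so its parameters are identified by Proposition 1. The two-point bound uses only $P$ and $P_s$. ∎

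### Proof of Corollary 1

The upper bounds follow from Theorems 1–3. For the first lower bound, use Theorem 4 with $r_0=\lfloor(k-1)/2\rfloor$ and $r_1=\lceil(k-1)/2\rceil$. For the second, use Theorem 5 with the largest odd $D\le k/(6N^2)$, which is at least $k/(12N^2)$. For the third, take $D=3$ and $N=2\lfloor\sqrt{k/72}\rfloor$. ∎
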